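# From Treeplexes Back to Game Trees: A Converse to the Two-Player Sequence Form

Claude

*Autonomous unpublished manuscript*

We study how to recover a game tree from a bilinear function on two treeplexes. The sequence form turns every two-player perfect-recall game into such a function, and deterministic first-order methods need nothing more. Sampling schemes that traverse a tree, however, have guarantees that scale with its payoffs. We show that a nonnegative matrix $C$ records the chance probabilities of a two-player game on given treeplexes if and only if $x^TCy=1$ for all strategy pairs. The tree is explicit and has $O(d_{\mathcal X}d_{\mathcal Y}\,\mathrm{nnz}(C))$ nodes, where $d_{\mathcal X},d_{\mathcal Y}$ are the depths of the treeplexes.

We then determine the smallest payoff range of a game with given treeplexes and a given expected payoff. It equals the range of the payoff function over the no-signalling polytope, and an optimal game can be built in polynomial time. At every depth, it exceeds the range over strategy pairs by a factor of at most $O(\min\{M,\sqrt n\})$. Here $n$ is the number of sequences of either player, and $M$ is the largest $\ell_1$ norm on either treeplex. Each term is tight. Both characterizations fail for three players.

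Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; J.4 [**Social and Behavioral Sciences**]: Economics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Extensive-form game; sequence form; treeplex; sampling; no-signalling polytope

## 1. INTRODUCTION

A two-player zero-sum extensive-form game (EFG) with perfect recall can be written as a bilinear saddle-point problem (BSPP) over two polytopes called treeplexes [von Stengel 1996; Hoda et al. 2010]. The translation forgets the chance moves, the order in which the players act, and the payoffs at the leaves. Only the treeplexes and a matrix remain.

Kroer et al. [2015] work on both sides of this translation. Their analysis of the dilated entropy covers every BSPP over treeplexes, while their gradient estimators require a game tree. They also observe that the scale of the matrix can differ greatly from the scale of the payoffs. This suggests a question in the reverse direction. *Given only the treeplexes and the bilinear function, which trees produce it, and how small can their payoffs be?*

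We answer this for two players and treeplexes of arbitrary depth. The central object is the *chance matrix*, the sequence-form matrix obtained by setting every payoff to one. It is nonnegative and evaluates to one on every strategy pair. We prove that these two conditions are sufficient (Theorem 4.1). They make no reference to an order of play, yet they guarantee that one exists. The tree can be computed directly and is larger than the matrix by at most a constant times the product of the depths (Theorem 4.4).

This yields a min-max theorem for payoffs (Theorem 5.2). Among all games with the given treeplexes and expected payoff, the least payoff range is the range of the payoff function over no-signalling correlations. That quantity is at most $O(\min\{M,\sqrt n\})$ times the range over ordinary strategy pairs, with no dependence on depth or on the size of the larger treeplex (Theorem 6.1).

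Finally, we apply these results to sampling. They give the exact smallest range of an unbiased payoff estimator that sees a single play, and of the external sampling gradient estimator over all choices of tree.

## 2. RELATED WORK

The analysis of Kroer et al. [2015] was sharpened by Kroer et al. [2020], Farina et al. [2021], and Fan et al. [2024]. Sampling methods [Lanctot et al. 2009] and variance reduction techniques [Schmid et al. 2019] start from a given tree. The recovery of trees from normal forms was studied by Gurvich [1982] and Mailath et al. [1994]. To our knowledge, this literature contains no characterization of chance matrices or of the least payoff range.

The closest results come from the foundations of quantum theory. A treeplex of depth one is a product of simplices, which physicists call a box. Short and Barrett [2010] prove that every measurement on two boxes is a mixture of procedures that query one box and then the other. They also show that this fails for three boxes. Their result, together with a lemma of Barrett [2007], gives the depth-one case of our Theorems 4.1 and 5.1. Oreshkov et al. [2012] prove a corresponding statement for classical one-round processes.

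Greater depth does not follow by treating each move as a party, since the multiparty statement is false (see also Baumeler and Wolf [2016]). Hoffreumon and Oreshkov [2021] define multi-round processes and show that they are *affine* combinations of ordered ones, so coefficients may be negative. In their language, Theorem 4.1 says that every classical two-party multi-round process can be executed in a random, adaptively chosen order.

Our no-signalling polytope imposes the constraints of von Stengel and Forges [2008] on all pairs of sequences. At depth one, with $N$ simplices of $K$ actions per player, Amr et al. [2020] bound the ratio of no-signalling to classical values by $O(\min\{N,\sqrt{NK}\})$. Theorem 6.1 extends this to all treeplexes with an absolute constant.

### 2.1. Sequence form

In the sequence form [Romanovskii 1962; Koller et al. 1996; von Stengel 1996], a strategy assigns to each sequence of a player's own actions the probability of playing all of them. The expected payoff becomes
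$$\phi(x,y)=x^TAy,\qquad x\in\mathcal X,\ y\in\mathcal Y.$$
The empty sequence has coordinate one, so this form includes constant and linear terms. Different matrices can represent the same function $\phi$.

## 3. TREEPLEXES

A treeplex $\mathcal X$ is described by a finite rooted tree whose levels alternate between *sequences* and *simplices*. The root is the sequence $\emptyset$. A sequence $\sigma$ has a possibly empty set $\mathcal D(\sigma)$ of child simplices. We identify a simplex $I$ with its set of child sequences and write $p(I)$ for its parent. For $\sigma\neq\emptyset$, let $I_\sigma$ be the simplex containing $\sigma$. Then
$$V_{\mathcal X}=\Big\{v:\sum_{\sigma\in I}v_\sigma=v_{p(I)}\ \ \forall I\Big\},\qquad \mathcal X=\{x\in V_{\mathcal X}:x\ge0,\ x_\emptyset=1\}.$$
We assume that every simplex has at least two sequences, since a singleton only duplicates a coordinate.

Let $n_{\mathcal X}$ be the number of sequences, $d_{\mathcal X}\ge1$ the largest number of simplices on a path, and $M_{\mathcal X}=\max_{x\in\mathcal X}\sum_{\sigma\ne\emptyset}x_\sigma$. For $\mathcal Y$ we use the letters $\tau$ and $J$.

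For a sequence or simplex $s$, write $\sigma\succeq s$ if $\sigma$ lies in the subtree rooted at $s$. Let $\mathcal X_s$ be the set of strategies on that subtree that have mass one at $s$, padded with zeros when needed. Thus
$$\mathcal X_\sigma=\{1\}\times\prod_{I\in\mathcal D(\sigma)}\mathcal X_I,\qquad \mathcal X_I=\mathrm{conv}\bigcup_{\sigma\in I}\mathcal X_\sigma.\tag{1}$$

We use three standard facts. The vertices of $\mathcal X$ are its $0/1$ points, the pure strategies. The span of $\mathcal X$ is $V_{\mathcal X}$. A nonnegative $v\in V_{\mathcal X}$ satisfies $v_\sigma\le v_\emptyset$ and belongs to $v_\emptyset\mathcal X$.

*Definition 3.1.* A *game on* $(\mathcal X,\mathcal Y)$ is a finite tree in which every node has a *state* $(\sigma,\tau)$. The root has state $(\emptyset,\emptyset)$, and each internal node is of one of three kinds:

1. A chance node has a probability distribution over its children, which share its state.
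2. A node of player 1 with state $(\sigma,\tau)$ is labeled by some $I\in\mathcal D(\sigma)$. It has one child of state $(\sigma',\tau)$ for each $\sigma'\in I$.
3. A node of player 2 is defined symmetrically.

Nodes with the same label form an information set, so the game has perfect recall. Unused simplices can be attached behind chance moves of probability zero. Nodes of one information set need not have the same depth.

Let $c(z)$ be the product of the chance probabilities above a node $z$, and let $u(z)$ be the payoff at a leaf $z$. The *chance matrix* and *payoff matrix* are
$$C_{\sigma\tau}=\sum_z c(z),\qquad A_{\sigma\tau}=\sum_z c(z)u(z),$$
where both sums run over the leaves of state $(\sigma,\tau)$.

## 4. GAME TREES WITH A PRESCRIBED CHANCE MATRIX

Our main result is the following.

**THEOREM 4.1.** *A matrix $C$ is the chance matrix of a game on $(\mathcal X,\mathcal Y)$ if and only if*
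$$C\ge0\quad\text{and}\quad x^TCy=1\ \text{ for all }x\in\mathcal X,\ y\in\mathcal Y.\tag{2}$$

The proof is in Section 4.2.

One consequence resembles the Birkhoff–von Neumann theorem. Drawing all chance moves in advance writes any game as a mixture of games without chance. In such a game distinct leaves have distinct states, so the chance matrix is $0/1$. Since (2) forces all entries into $[0,1]$, the vertices of the polytope (2) are exactly the chance matrices of games without chance.

### 4.1. Preliminaries for the proof of Theorem 4.1

Fix $C$ satisfying (2). For sequences or simplices $s$ of $\mathcal X$ and $t$ of $\mathcal Y$, define
$$\psi_{st}(x,y)=\sum_{\sigma\succeq s,\ \tau\succeq t}C_{\sigma\tau}x_\sigma y_\tau,\qquad m(s,t)=\min_{\mathcal X_s\times\mathcal Y_t}\psi_{st}\ \ge0.$$

**LEMMA 4.2.** *On $\mathcal X_s\times\mathcal Y_t$, the function $\psi_{st}$ has the form $f(x)+g(y)$. Moreover, $\psi_{s\emptyset}$ does not depend on $x$, and $\psi_{\emptyset t}$ does not depend on $y$.*

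PROOF. Let $x,x'\in\mathcal X_s$. Take a pure strategy that reaches $s$, and replace its part on the subtree of $s$ by $x$ or by $x'$. This shows that $x-x'$ is a difference of two points of $\mathcal X$. The same holds for $y,y'\in\mathcal Y_t$. By (2), $(x-x')^TC(y-y')=0$, which gives the first claim. Also $(x-x')^TCy=0$ for $y\in\mathcal Y$, which gives the second. The third is symmetric. □

**LEMMA 4.3.** *The following hold.*

*(a) $m(I,t)=\min_{\sigma\in I}m(\sigma,t)$ and $m(s,J)=\min_{\tau\in J}m(s,\tau)$.*

*(b) $m(I,\tau)\ge\sum_{J\in\mathcal D(\tau)}m(I,J)$.*

*(c) $m(\sigma,\emptyset)=m(I,\emptyset)$ for $\sigma\in I$, and $m(\emptyset,\tau)=m(\emptyset,J)$ for $\tau\in J$.*

*(d) $m(\sigma,\tau)+m(I,J)=m(\sigma,J)+m(I,\tau)$ for $\sigma\in I$ and $\tau\in J$.*

*(e) With $I$ ranging over $\mathcal D(\sigma)$ and $J$ over $\mathcal D(\tau)$,*
$$m(\sigma,\tau)=C_{\sigma\tau}+\sum_I m(I,\tau)+\sum_J m(\sigma,J)-\sum_{I,J}m(I,J).$$

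PROOF. Part (a) follows from (1) and bilinearity. Part (b) holds because $C\ge0$ gives $\psi_{I\tau}\ge\sum_J\psi_{IJ}$. Part (c) follows from the last two claims of Lemma 4.2.

Write $\psi_{IJ}=f_{IJ}(x_I)+g_{IJ}(y_J)$, with $x_I\in\mathcal X_I$ and $y_J\in\mathcal Y_J$. Both sides of (d) equal
$$\min_{\mathcal X_\sigma}f_{IJ}+\min_{\mathcal X_I}f_{IJ}+\min_{\mathcal Y_\tau}g_{IJ}+\min_{\mathcal Y_J}g_{IJ}.$$

For (e), put
$$F_I(x_I)=\sum_{\sigma'\succeq I}C_{\sigma'\tau}x_{\sigma'}+\sum_Jf_{IJ}(x_I),\qquad G_J(y_J)=\sum_{\tau'\succeq J}C_{\sigma\tau'}y_{\tau'}+\sum_Ig_{IJ}(y_J).$$
Then
$$\psi_{\sigma\tau}=C_{\sigma\tau}+\sum_IF_I+\sum_JG_J,\qquad \psi_{I\tau}=F_I+\sum_Jg_{IJ},\qquad \psi_{\sigma J}=G_J+\sum_If_{IJ}.$$
In each of these expressions, and in $\psi_{IJ}$, the summands depend on different factors of a product set. Each minimum is therefore the sum of the minima of the summands. On the right side of (e), the terms $\min f_{IJ}$ and $\min g_{IJ}$ cancel. What remains is $C_{\sigma\tau}+\sum_I\min F_I+\sum_J\min G_J=m(\sigma,\tau)$. □

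### 4.2. Proof of Theorem 4.1

PROOF. In any game, $x^TCy$ is the probability of reaching some leaf, so (2) is necessary. For sufficiency, we define a flow on states and unfold it into a tree.

*The flow.* With the convention $m(I_\emptyset,\cdot)=0$, set
$$\alpha(I,\tau)=m(I,\tau)-\sum_{J\in\mathcal D(\tau)}m(I,J),\qquad \beta(\sigma,J)=m(\sigma,J)-m(I_\sigma,J).\tag{3}$$
These numbers are nonnegative by Lemma 4.3(b) and (a). The number $\alpha(I,\tau)$ will be the chance weight with which player 1 moves at $I$ while player 2 stands at $\tau$. The role of $\beta$ is symmetric.

Let $w(\emptyset,\emptyset)=1$. For all other states let
$$w(\sigma,\tau)=\alpha(I_\sigma,\tau)+\beta(\sigma,J_\tau),$$
omitting the first term if $\sigma=\emptyset$ and the second if $\tau=\emptyset$. We claim that
$$w(\sigma,\tau)=C_{\sigma\tau}+\sum_{I\in\mathcal D(\sigma)}\alpha(I,\tau)+\sum_{J\in\mathcal D(\tau)}\beta(\sigma,J).\tag{4}$$
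By (e), the right side is $m(\sigma,\tau)-\sum_{J\in\mathcal D(\tau)}m(I_\sigma,J)$. The left side has the same value. This follows from (d) when neither sequence is empty, from (c) when exactly one is, and from $m(\emptyset,\emptyset)=1$ when both are.

*The tree.* Call $c(z)$ the weight of node $z$. Begin with a chance node of weight one at the root, and process the states in order of increasing total depth. We maintain the following invariant: when $(\sigma,\tau)$ is processed, its chance nodes have positive weights that sum to $w(\sigma,\tau)$.

The *options* at this state are to stop, to move at some $I\in\mathcal D(\sigma)$, or to move at some $J\in\mathcal D(\tau)$. Their weights are the corresponding terms of (4), and we discard options of weight zero. Partition $[0,w(\sigma,\tau))$ into consecutive intervals twice, once by node weights and once by option weights. This is the northwest-corner rule for transportation problems.

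Each nonempty intersection of a node interval with an option interval gives an edge out of that chance node. Its probability is the length of the intersection divided by the weight of the node. The edge leads to a new leaf if the option is to stop, and otherwise to a new decision node with the chosen label. Each action at that decision node leads to a new chance node.

The nodes created for an option have total weight equal to the weight of the option. Hence the invariant holds by the definition of $w$, and the leaves of state $(\sigma,\tau)$ have total weight $C_{\sigma\tau}$. □

### 4.3. Bounding the size of the tree

The two players' moves can be interleaved in exponentially many ways. The interval construction avoids listing them all.

**THEOREM 4.4.** *The tree above has $O(d_{\mathcal X}d_{\mathcal Y}\,\mathrm{nnz}(C))$ nodes. It can be built with $O(n_{\mathcal X}+n_{\mathcal Y}+d_{\mathcal X}d_{\mathcal Y}\,\mathrm{nnz}(C))$ arithmetic and dictionary operations.*

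PROOF. At each chance node, keep the leftmost edge and delete the others. A deleted edge corresponds to an intersection that begins at the left end of an option interval. Each option therefore accounts for at most one deleted edge.

Two leaves in one component of the resulting forest diverge at a decision node, so their states differ. A leaf of state $(\sigma,\tau)$ lies in the root component or in a component started by one of these options:

- stopping at $(\sigma,\tau)$;
- moving at a simplex above $\sigma$ while player 2 stands at some $\tau'\preceq\tau$;
- moving at a simplex above $\tau$ while player 1 stands at some $\sigma'\preceq\sigma$.

Thus each nonzero entry of $C$ has at most $2(d_{\mathcal X}+1)(d_{\mathcal Y}+1)$ leaves. Decision nodes have at least two children, so they are fewer than the leaves. Every chance node has a child that is a leaf or a decision node. This proves the size bound.

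We have $m(s,t)=0$ unless a nonzero entry of $C$ lies below $(s,t)$. There are at most $(2d_{\mathcal X}+1)(2d_{\mathcal Y}+1)\,\mathrm{nnz}(C)$ such pairs. Lemma 4.3(a) and (e) compute their values bottom-up, and each value is used a constant number of times there and in (3). The unfolding takes constant work per node. □

## 5. GAME TREES WITH MINIMUM PAYOFF RANGE

We now prescribe only the function $\phi$ and leave the matrices free. The *no-signalling polytope* is
$$\mathcal N=\{P\ge0:\ P_{\emptyset\emptyset}=1,\ \text{every column is in }V_{\mathcal X},\ \text{every row is in }V_{\mathcal Y}\}.$$
It contains the matrices $xy^T$ and lies in their span $W=V_{\mathcal X}\otimes V_{\mathcal Y}$. Two matrices represent the same $\phi$ exactly when their difference is in $W^\perp$. Hence $\phi(P):=\langle A,P\rangle$ is well defined on $\mathcal N$.

We first treat arbitrary outcomes, which also covers general-sum games. The passage from Theorem 4.1 to this statement follows the depth-one argument of Barrett [2007] and Short and Barrett [2010].

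**THEOREM 5.1.** *Let $(\phi_o)$ be a finite family of bilinear functions that sum to one on $\mathcal X\times\mathcal Y$. Some game on $(\mathcal X,\mathcal Y)$ ends in each outcome $o$ with probability $\phi_o(x,y)$, for all $x$ and $y$, if and only if every $\phi_o$ is nonnegative on $\mathcal N$.*

PROOF. In a game, summing $c(z)$ over the leaves with outcome $o$ represents $\phi_o$ by a nonnegative matrix. This gives necessity.

Conversely, $\mathcal N$ generates the cone $W\cap\{P\ge0\}$. By Farkas' lemma, its dual cone is $W^\perp+\{B\ge0\}$. So each $\phi_o$ is represented by some $B^o\ge0$, and $C=\sum_oB^o$ satisfies (2). Take the game of Section 4.2. Replace each leaf of state $(\sigma,\tau)$ by a lottery that selects $o$ with probability $B^o_{\sigma\tau}/C_{\sigma\tau}$. □

Define
$$\phi_-=\min_{P\in\mathcal N}\phi(P),\qquad \phi_+=\max_{P\in\mathcal N}\phi(P),\qquad \rho(\phi)=\phi_+-\phi_-.$$

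**THEOREM 5.2.** *A bilinear function $\phi$ is the expected payoff of a game on $(\mathcal X,\mathcal Y)$ with all payoffs in $[a,b]$ if and only if $a\le\phi_-$ and $\phi_+\le b$. The least payoff range is therefore $\rho(\phi)$. For rational data, a game attaining it can be built in polynomial time.*

PROOF. Given such a game, regard each payoff value $o$ as an outcome, so that $\phi=\sum_o o\,\phi_o$. For $P\in\mathcal N$, the numbers $\phi_o(P)$ are nonnegative and sum to one. Hence $\phi(P)\in[a,b]$.

Conversely, if $\rho(\phi)=0$, a single leaf suffices. Otherwise apply Theorem 5.1 to $(\phi-\phi_-)/\rho(\phi)$ and $(\phi_+-\phi)/\rho(\phi)$, and pay $\phi_+$ and $\phi_-$ respectively. The numbers $\phi_\pm$ and the matrices $B^o$ are found by linear programs of polynomial size. Theorem 4.4 then builds the tree, using only additions, subtractions and comparisons before the final divisions. □

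### 5.1. Three players

Theorems 4.1 and 5.2 both fail for three players. We adapt the example of Short and Barrett [2010]. Give player $i\in\mathbb Z_3$ two binary simplices at the root, so that a strategy is a pair $(s_i,t_i)\in[0,1]^2$. Let
$$f=\sum_it_i\,s_{i+1}(1-s_{i+2}).$$
Then
$$1-f=\prod_is_i+\prod_i(1-s_i)+\sum_i(1-t_i)\,s_{i+1}(1-s_{i+2}).$$
Both functions have nonnegative sequence-form tensors. The three-player version of either theorem would therefore give a game with payoffs in $[0,1]$ and expected payoff $f$.

On pure profiles $f$ is $0$ or $1$. Fixing an outcome of positive probability at each chance node would thus leave a deterministic tree that computes $f$. Its first mover acts at one of her two simplices and, by perfect recall, never at the other. This is impossible, since $f$ depends on all six variables.

## 6. BOUNDING THE MINIMUM PAYOFF RANGE

Let $\Delta(\phi)=\max_{\mathcal X\times\mathcal Y}\phi-\min_{\mathcal X\times\mathcal Y}\phi$ be the payoff range of the normal form. We now ask how much larger the payoffs of a tree must be.

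**THEOREM 6.1.** *Let $M=\min\{M_{\mathcal X},M_{\mathcal Y}\}$ and $n=\min\{n_{\mathcal X},n_{\mathcal Y}\}$. Every bilinear $\phi$ on $\mathcal X\times\mathcal Y$ satisfies*
$$\Delta(\phi)\le\rho(\phi)\le\min\{2M+1,\ 165\sqrt n\}\,\Delta(\phi).$$

The proof is in Section 6.2. The difficulty is to avoid a loss at each level of either treeplex. We handle $\mathcal Y$ by a martingale argument and $\mathcal X$ by a heavy-light decomposition [Sleator and Tarjan 1983].

### 6.1. Preliminaries for the proof of Theorem 6.1

For $U=(U^1,\dots,U^k)\in V_{\mathcal Y}^k$, let $U_\tau\in\mathbb R^k$ collect the coordinates at $\tau$, and let $|U_\tau|$ be its Euclidean length. Define
$$\|U\|=\min\{\lambda\ge0:\ \text{some }y\in\mathcal Y\text{ has }|U_\tau|\le\lambda y_\tau\text{ for all }\tau\}.$$
For $k=1$ this is the treeplex $\ell_1$ norm of Fan et al. [2024].

An *environment* $e$ selects one simplex from each nonempty $\mathcal D(\tau)$. Let $\Lambda(e)$ be the set of childless sequences reached from the root through selected simplices.

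**FACT 6.2.** *(i) $\|U\|=\max_e\sum_{\tau\in\Lambda(e)}|U_\tau|$. (ii) If $k=1$ and $b$ is linear, then $|b(U)|\le\|U\|\max_{\mathcal Y}|b|$.*

PROOF. (i) The maximum is at most $\|U\|$ because $\sum_{\tau\in\Lambda(e)}y_\tau=1$. Conversely, put $\nu_\tau=|U_\tau|$ at childless sequences, and $\nu_\tau=\max_{J\in\mathcal D(\tau)}\sum_{\tau'\in J}\nu_{\tau'}$ elsewhere. Then $\nu_\tau\ge|U_\tau|$ by the triangle inequality, and $\nu_\emptyset$ is the maximum in (i). Raising entries top-down turns $\nu$ into a point of $\nu_\emptyset\mathcal Y$.

(ii) With $\lambda=\|U\|$ and the corresponding $y$, write $U=\frac12(\lambda y+U)-\frac12(\lambda y-U)$. The two vectors are nonnegative elements of $V_{\mathcal Y}$ whose root coordinates sum to $\lambda$. □

The next lemma is a Khintchine-type inequality on a treeplex. Its proof follows the classical scheme of truncating a random sum and absorbing the remainder, used for example by Haagerup and Musat [2007]. Coordinatewise truncation would leave $V_{\mathcal Y}$, so we truncate with a stopping rule.

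**LEMMA 6.3.** *Let $b_1,\dots,b_k$ be linear functions with $|\sum_ir_ib_i(y)|\le\gamma$ for all $y\in\mathcal Y$ and $r\in\{\pm1\}^k$. Then $|\sum_ib_i(U^i)|\le12\gamma\|U\|$ for all $U\in V_{\mathcal Y}^k$.*

PROOF. Let $\Gamma$ be the maximum of $\sum_ib_i(U^i)$ over $\|U\|\le1$. Take a maximizer $U$ and a point $y\in\mathcal Y$ with $|U_\tau|\le y_\tau$ for all $\tau$. Put $v_\tau=U_\tau/y_\tau$, reading $0/0$ as $0$ throughout. Define
$$\varepsilon_\tau=v_\tau-v_{p(J_\tau)},\qquad R_J=\sum_{\tau\in J}\frac{y_\tau}{y_{p(J)}}\,\varepsilon_\tau\varepsilon_\tau^T.$$
The treeplex equations give $\sum_{\tau\in J}y_\tau\varepsilon_\tau=0$.

Let $r$ be a uniformly random sign vector. Call $J$ *live* if the sum of $r^TR_{J'}r$ over the simplices $J'$ on the path from the root to $J$, inclusive, is at most $25$. Define
$$g_\tau=y_\tau\Big(\langle r,v_\emptyset\rangle+\sum_{\emptyset\ne\tau'\preceq\tau,\ J_{\tau'}\text{ live}}\langle r,\varepsilon_{\tau'}\rangle\Big),\qquad h=\sum_ir_iU^i-g.$$
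Both $g$ and $h$ lie in $V_{\mathcal Y}$. With $\tilde U^i=\mathbb E_r[r_ih]$ we have $U^i=\mathbb E_r[r_ig]+\tilde U^i$. Fact 6.2(ii) gives
$$\Gamma\le\gamma\,\mathbb E_r\|g\|+\Gamma\|\tilde U\|.\tag{5}$$

Fix an environment $e$. Draw a path $\tau_0=\emptyset,\tau_1,\dots$ by playing $y$ at the selected simplices $J_t=e(\tau_t)$. The path ends at $\tau\in\Lambda(e)$ with probability $y_\tau$. Along it, $v_{\tau_t}$ is a martingale in the unit ball with conditional covariances $R_{J_t}$.

For fixed $r$, the live simplices form an initial segment of the path and have total conditional variance at most $25$. By orthogonality of martingale increments,
$$\sum_{\tau\in\Lambda(e)}|g_\tau|\le|\langle r,v_\emptyset\rangle|+5.$$
This holds for every $e$, so $\mathbb E_r\|g\|\le6$.

To bound $\tilde U$, let $R=\sum_tR_{J_t}$. Since $|v_\tau|\le1$, we have $\mathbb E[\sum_{t'\ge t}\operatorname{tr}R_{J_{t'}}\mid\tau_t]\le1$. Therefore
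$$\mathbb E(\operatorname{tr}R)^2\le2\,\mathbb E\sum_t\operatorname{tr}R_{J_t}\sum_{t'\ge t}\operatorname{tr}R_{J_{t'}}\le2.$$
Also $\mathbb E_r(r^TRr)^2\le3(\operatorname{tr}R)^2$, because $R$ is positive semidefinite.

At the endpoint $\tau$, the ratio $h_\tau/y_\tau$ is the sum of the increments at simplices that are not live. Such simplices occur on the path only if $r^TRr>25$. By Jensen's and Bessel's inequalities,
$$\Big(\sum_{\tau\in\Lambda(e)}|\tilde U_\tau|\Big)^2\le\mathbb E\Big(\frac{h_\tau}{y_\tau}\Big)^2=\mathbb E\sum_{t:\,J_t\text{ not live}}r^TR_{J_t}r\le\frac{\mathbb E(r^TRr)^2}{25}\le\frac6{25},$$
where the expectations are over both $r$ and the path. Thus $\|\tilde U\|\le\frac12$, and (5) yields $\Gamma\le12\gamma$. □

We now turn to $\mathcal X$. The *size* of $\sigma$ is the number of sequences $\sigma'\succeq\sigma$. In each simplex, call one sequence of largest size *heavy* and the others *light*. Let $x^\sigma\in\mathcal X_\sigma$ play heavy sequences everywhere below $\sigma$. For a light $\sigma$ with heavy sibling $\sigma^*$, put $\delta_\sigma=x^\sigma-x^{\sigma^*}\in V_{\mathcal X}$. Let $L_\ell$ be the set of light sequences with size in $[2^\ell,2^{\ell+1})$.

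**LEMMA 6.4.** *(i) Every $v\in V_{\mathcal X}$ equals $v_\emptyset x^\emptyset+\sum_{\sigma\text{ light}}v_\sigma\delta_\sigma$.*

*(ii) $|L_\ell|\le n_{\mathcal X}/2^\ell$.*

*(iii) If a pure strategy plays all sequences of $S\subseteq L_\ell$, then for any signs $r_\sigma$ the vector $\sum_{\sigma\in S}r_\sigma\delta_\sigma$ is a difference of two points of $\mathcal X$.*

PROOF. (i) The two sides lie in $V_{\mathcal X}$ and agree at the root and at all light sequences. The treeplex equations then determine the heavy coordinates top-down.

(ii) A light sequence strictly below $\sigma$ has less than half the size of $\sigma$. So the members of $L_\ell$ have disjoint subtrees.

(iii) Let $x$ be the pure strategy. For $\sigma\in S$, every sequence that $x$ plays in the subtree of $I_\sigma$ lies in the subtree of $\sigma$. Hence the simplices $I_\sigma$, $\sigma\in S$, have disjoint subtrees. Form $x'$ by replacing $x$ on the subtree of each $I_\sigma$ with $x^\sigma$ if $r_\sigma=1$, and with $x^{\sigma^*}$ otherwise. Form $x''$ by making the opposite choices. Then $x'-x''$ is the required vector. □

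### 6.2. Proof of Theorem 6.1

PROOF. Write $\Delta=\Delta(\phi)$. The lower bound holds because $xy^T\in\mathcal N$. By symmetry, it suffices to prove the upper bounds with $M_{\mathcal X}$ and $n_{\mathcal X}$.

Fix $P\in\mathcal N$ with rows $P_\sigma$. Let $q\in\mathcal X$ be its root column and $q'\in\mathcal Y$ its root row. Put $b_\sigma(y)=\delta_\sigma^TAy$. Applying Lemma 6.4(i) to each column gives
$$\phi(P)=\phi(x^\emptyset,q')+\sum_{\sigma\text{ light}}b_\sigma(P_\sigma).\tag{6}$$
As $P$ varies, the first term stays in an interval of length $\Delta$. It remains to bound the sum.

*The bound in $M_{\mathcal X}$.* Lemma 6.4(iii) with $S=\{\sigma\}$ gives $|b_\sigma|\le\Delta$ on $\mathcal Y$. Since $P_\sigma\in q_\sigma\mathcal Y$, the sum in (6) has absolute value at most $\Delta M_{\mathcal X}$. Thus $\rho(\phi)\le(2M_{\mathcal X}+1)\Delta$.

*The bound in $n_{\mathcal X}$.* Fix a nonempty $L=L_\ell$. As in the factorization of Lozanovskii [1969], let $\bar x$ maximize $\sum_{\sigma\in L}\log x_\sigma$ over $\mathcal X$. First-order optimality gives
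$$\sum_{\sigma\in L}\frac{x_\sigma}{\bar x_\sigma}\le|L|\qquad\text{for all }x\in\mathcal X.\tag{7}$$
Let $\hat x=(q+\bar x)/2$ and $U^\sigma=P_\sigma/\hat x_\sigma$ for $\sigma\in L$. Draw a pure strategy with mean $\hat x$, and let $S$ be the set of sequences of $L$ that it plays. Then
$$\sum_{\sigma\in L}b_\sigma(P_\sigma)=\mathbb E\sum_{\sigma\in S}b_\sigma(U^\sigma).\tag{8}$$

Fix $S$ and put $\zeta=\sum_{\sigma\in S}U^\sigma/\bar x_\sigma$. This is a nonnegative element of $V_{\mathcal Y}$. Since $U^\sigma_\emptyset=q_\sigma/\hat x_\sigma\le2$, inequality (7) gives $\zeta_\emptyset\le2|L|$. Moreover, $P_{\sigma\tau}\le q'_\tau$ implies $U^\sigma_\tau\le2q'_\tau/\bar x_\sigma$. Therefore
$$\Big(\sum_{\sigma\in S}(U^\sigma_\tau)^2\Big)^{1/2}\le\sqrt{2q'_\tau\zeta_\tau}\le\sqrt{|L|}\,q'_\tau+\frac{\zeta_\tau}{2\sqrt{|L|}}.$$
The right side is a nonnegative element of $V_{\mathcal Y}$ with root coordinate at most $2\sqrt{|L|}$. Hence $\|(U^\sigma)_{\sigma\in S}\|\le2\sqrt{|L|}$.

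By Lemma 6.4(iii), Lemma 6.3 applies to $(b_\sigma)_{\sigma\in S}$ with $\gamma=\Delta$. So (8) has absolute value at most $24\Delta\sqrt{|L|}$. Summing over $\ell$ with Lemma 6.4(ii) bounds the absolute value of the sum in (6) by
$$24\Delta\sqrt{n_{\mathcal X}}\sum_{\ell\ge0}2^{-\ell/2}\le82\Delta\sqrt{n_{\mathcal X}}.$$
Thus $\rho(\phi)\le(1+164\sqrt{n_{\mathcal X}})\Delta\le165\sqrt{n_{\mathcal X}}\,\Delta$. □

### 6.3. Tightness

Two constructions of a kind familiar from Bell inequalities show that neither term can be improved by more than a constant factor.

*The term $\sqrt n$.* Let each treeplex be a product of $k$ simplices with actions $\pm1$, where $k$ is a power of two. Then $n=2k+1$. For a Hadamard matrix $H$, put
$$\phi(x,y)=\sum_{i,j}H_{ij}(x_{i,+}-x_{i,-})(y_{j,+}-y_{j,-}).$$
The spectral norm of $H$ is $\sqrt k$, so $\Delta(\phi)\le2k^{3/2}$.

Every matrix $A$ representing $\phi$ satisfies $\sum_{a,b=\pm1}ab\,A_{(i,a),(j,b)}=4H_{ij}$. Under uniform play, every game with expected payoff $\phi$ therefore has
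$$\mathbb Eu=0,\qquad \mathbb E|u|\ge\tfrac14\sum_{i,j,a,b}|A_{(i,a),(j,b)}|\ge k^2.$$
So even the standard deviation of the payoff is at least $\frac12\sqrt k\,\Delta(\phi)$. It follows that $\rho(\phi)\ge\sqrt k\,\Delta(\phi)$.

*The term $M$.* Let each treeplex be a product of $k$ simplices with action set $G=\mathbb F_2^{k\times k}$, so that $M=k$. With $e_{ij}$ the standard basis of $G$, put
$$\phi(x,y)=\sum_{i,j}\sum_{a\in G}x_{i,a}\,y_{j,a+e_{ij}}.$$
For pure strategies, the pairs $(i,j)$ that contribute form a forest in $K_{k,k}$, since a cycle would make distinct basis vectors sum to zero. Hence $\Delta(\phi)\le2k-1$.

The matrix with entries $P_{(i,a),(j,b)}=\mathbf 1[a+b=e_{ij}]/|G|$ and uniform marginals is in $\mathcal N$ and has $\phi(P)=k^2$. Both players choosing $0$ everywhere gives $\phi=0$. Thus $\rho(\phi)\ge k^2\ge\frac M2\Delta(\phi)$.

## 7. SAMPLING

Suppose we wish to estimate $\phi(x,y)$ without bias from a single play against two black-box strategies. The estimator may randomize, choose which player to query next, choose any simplex that can follow that player's last move, and output any number. A finite procedure of this kind is exactly a game on $(\mathcal X,\mathcal Y)$.

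By Theorem 5.2, the least possible range of its output is $\rho(\phi)$. This optimum accounts at once for importance sampling of chance, reordering of moves, and control variates that do not depend on the strategies.

The same conclusion holds for gradients. External sampling [Lanctot et al. 2009] is the estimator $\mathcal C_e$ of Kroer et al. [2015]. It follows every action of player 2, samples one action at every other node, and adds the payoff of each visited leaf to the corresponding coordinate of a vector $\eta$.

**COROLLARY 7.1.** *Over all games on $(\mathcal X,\mathcal Y)$ with expected payoff $\phi$, the shortest interval that contains $\langle\eta,y\rangle$ almost surely for all $x$ and $y$ is $[\phi_-,\phi_+]$.*

PROOF. For pure $y$, exactly one visited leaf is consistent with $y$, and $\langle\eta,y\rangle$ is its payoff. Every leaf with $c(z)>0$ arises in this way with positive probability for some $x$ and $y$. Other $y$ give convex combinations of these values. Now apply Theorem 5.2. □

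For comparison, drawing a complete pure strategy $\xi$ with mean $x$ and returning $A^T\xi$ gives range $\Delta(\phi)$. Theorem 6.1 thus measures the worst-case price of sampling through a tree.

## 8. CONCLUSIONS

For two players, nonnegativity and normalization characterize the chance matrices of game trees on given treeplexes, and a small tree can be recovered by explicit formulas. The least payoff range of a tree with a given expected payoff is its no-signalling range. This is within a tight factor of the normal-form range, independently of depth.

These results are structural, and we do not claim a faster way to solve a single game. The linear program in Theorem 5.2 has on the order of $n_{\mathcal X}n_{\mathcal Y}$ variables, more than the one that finds an equilibrium. It would be useful to approximate the optimal tree in time nearly linear in the size of a given game. We also leave open whether the factor $d_{\mathcal X}d_{\mathcal Y}$ in Theorem 4.4 is necessary.
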